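# How Many Thresholds Does Clipping Need? Sharp Limits on Clipping Schedules in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping adds a second schedule to SGD. For streaming least squares in high dimension, Marshall, Xiao, Agarwala and Paquette gave a criterion for when clipping helps, and proposed a threshold rule with one hyperparameter as a near-optimal schedule. We determine the limits of both. First, we find, up to absolute constants, the least number of samples with which any joint schedule of learning rates and thresholds reaches risk $\varepsilon$. The result holds for every covariance, initialization and noise law. Second, we show that the one-parameter rule can be polynomially slower than the optimum. On an example with two eigenvalues it needs order $d/\varepsilon$ samples however it is tuned, while order $d\log(1/\varepsilon)/\sqrt\varepsilon$ suffice. With $N$ tuned thresholds and free switching among them, the worst-case slowdown is $\varepsilon^{-1/(2N)}$ up to logarithmic factors.

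## 1 Introduction

Clipping replaces a stochastic gradient $g$ by $\operatorname{clip}_c(g)=\min(1,c/\|g\|)\,g$. Learning rates are routinely scheduled, but the threshold $c$ is usually controlled by a single number. It is natural to ask what a full schedule could gain, and how much of that gain one number can capture.

Marshall et al. (2025) provide a setting in which these questions have exact meaning. They show that the risk of clipped SGD on high-dimensional least squares follows a system of ODEs, in which clipping enters through two factors $\mu$ and $\nu$. Clipping can help when $\mu^2/\nu>1$, and their max-CCC schedule maximizes this ratio at each step. They also propose a threshold proportional to the root loss, observe that it matches max-CCC in experiments, and leave its validation open. Their comparison theorem does not say how many samples clipping saves.

We work in their model and prove the following.

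- We give a lower bound on the sample complexity of every joint schedule, and a schedule that matches it up to an absolute constant on every instance. The noise enters only through its small-ball probabilities (Sec. 3).
- For power-law spectra we obtain the optimal scaling exponent of clipped SGD. Clipping can improve the exponent when the noise has an atom or a singular density at zero. It cannot when the noise has finite variance and bounded density (Sec. 3).
- One hyperparameter loses a factor $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ in the worst case on isotropic data, and only a constant under symmetric unimodal noise (Sec. 4.1).
- On anisotropic data, $N$ hyperparameters lose a factor $\varepsilon^{-1/(2N)}$ up to logarithms. The lower bound covers constant, root-loss and quantile thresholds, with arbitrary learning rates (Sec. 4.2).

**Related work:** Optimal learning-rate schedules for unclipped SGD were derived by Li et al. (2026) and Bordelon and Mori (2026) for power-law spectra at a fixed noise level. Particular schedules are analyzed by Pan et al. (2022), Wu et al. (2022) and Colomban et al. (2026). Bombari et al. (2025) extend the clipped ODEs to private regression with Gaussian noise. Theorem 1 treats all schedules, all spectra and all noise laws together, and its effective noise level depends on the current risk. Our use of the integrated learning rate as a clock, with compensation for $\mu$, comes from the proof of Theorem 4 of Marshall et al.

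Known lower bounds for a fixed threshold exploit clipping bias (Koloskova et al., 2023; Nekrasova et al., 2026). Our examples have symmetric noise, so clipping does not move the optimum and the obstruction is different. The ratio $V_c$ below is the asymptotic variance of Huber (1964), evaluated with extra Gaussian noise as in Donoho and Montanari (2016). Small-ball probabilities are known to govern robust regression with oblivious outliers (Pesme and Flammarion, 2020; d'Orsi et al., 2021). The idea that the best online update depends on the current error goes back to Kinouchi and Caticha (1992). Quantile thresholds are used by Andrew et al. (2021).

## 2 Problem setup

Each step draws fresh data $x\sim N(0,K)$ and independent label noise $\xi$. We normalize $\|K\|=1$ and write $d=\operatorname{Tr}K$ for the intrinsic dimension. With residual $\ell=\langle x,\theta_n-\theta^*\rangle-\xi$, clipped SGD is

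$$\theta_{n+1}=\theta_n-\frac{\eta(n/d)}{d}\operatorname{clip}_{c(n/d)\sqrt d}\,(\ell x).$$

We call $S(\theta)=\|K^{1/2}(\theta-\theta^*)\|^2$ the risk. This is twice the risk $\mathcal R$ of Marshall et al. At risk $s$ the residual is distributed as $\sqrt sZ-\xi$, where $Z$ is standard normal with density $\varphi$. Set $\sigma^2=\mathbb E\xi^2\le\infty$ and

$$\mu_c(s)=\mathbb P(|\ell|\le c),\qquad G_c(s)=\mathbb E\min(\ell^2,c^2),\qquad V_c(s)=\frac{G_c(s)}{\mu_c(s)^2}.$$

For finite $\sigma^2$ their ratio is $\mu^2/\nu=(s+\sigma^2)/V_c(s)$, so max-CCC minimizes $V_c(s)$.

Let $\lambda_i$ be the distinct eigenvalues of $K$. Let $\tau_i$ be the share of the trace carried by the $i$-th eigenspace, and $y_i$ the risk in that eigenspace. The ODEs of Marshall et al. (Appendix G) are

$$\dot y_i=-2\eta\,\mu_c(s)\lambda_i y_i+\eta^2G_c(s)\,\tau_i\lambda_i,\qquad s=\sum_i y_i. \tag{1}$$

**Definition 1 (Sample complexity).** An *instance* is a noise law together with a finite or countable list $(\lambda_i,\tau_i,y_i(0))$, where $\lambda_i\in(0,1]$, $\tau_i>0$, $\sum\tau_i=1$ and $s(0)<\infty$. For $0<\varepsilon<s(0)$, let $T^*(\varepsilon)$ be the infimum, over measurable schedules $\eta,c>0$, of the time at which (1) reaches $s=\varepsilon$.

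Time $T$ corresponds to $Td$ samples. Our theorems concern (1), so $d\to\infty$ is taken first. The following variant of Theorem 9 of Marshall et al. shows that our lower bounds also apply to bounded data-dependent schedules. Its proof is in Appendix D.

**Proposition 1.** *Fix $B,T<\infty$ and an instance with finitely many eigenvalues and $s(0)>0$. Let the multiplicities grow proportionally. Let $\eta,c\in(0,B]$ be constant on each $[n/d,(n+1)/d)$, with values that may depend on the first $n$ samples. Then $\max_{n\le Td}|S(\theta_n)-s(n/d)|\to0$ in probability, where $s$ solves (1) for the realized schedule.*

Except in Corollary 1 and its proof, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 The sample complexity of clipped SGD

Define the *clock* $u=\int\eta\mu_c\,dt$ and the *temperature* $\vartheta=\eta\mu_cV_c$. As functions of $u$, the solutions of (1) satisfy

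$$y_i'=\lambda_i(\tau_i\vartheta-2y_i),\qquad dt=\frac{V_c(s)}{\vartheta}\,du. \tag{2}$$

Conversely, any positive integrable temperature and any choice of thresholds with finite total time define a schedule. The temperature therefore determines the path, and the threshold determines how many samples the path costs. In particular, max-CCC thresholds with suitable learning rates achieve the infimum $T^*$ for every covariance.

Solving (2) gives $s(u)=b(u)+\int_0^uk(u-w)\vartheta(w)\,dw$. The spectrum enters our bound through

$$b(u)=\sum_iy_i(0)e^{-2\lambda_iu},\qquad k(a)=\sum_i\tau_i\lambda_ie^{-2\lambda_ia},\qquad m(a)=\sum_i\tau_i\min(1,\lambda_ia).$$

Here $b$ is the risk of gradient flow, $k$ describes how injected noise is forgotten, and $m(a)$ is the share of the trace that responds within clock time $a$.

**Definition 2 (Small-ball variance).** Let $F(r)=\mathbb P(|\xi|\le r)$ and

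$$U(s)=\min_{r\ge\sqrt s}\frac{r^2}{F(r)^2}.$$

**Lemma 1.** *For every noise law, $U$ is nondecreasing, $U(s)/s$ is nonincreasing, and $U(s)\ge s$. For all $c,s>0$,*

$$\frac{U(s)}{12}\le V_c(s)\le\frac{9\max(c^2,s)}{F(c)^2}. \tag{3}$$

*In particular, a threshold $c$ attaining $U(s)$ has $V_c(s)\le9U(s)$.*

We can now state the first main result.

**Theorem 1.** *Take any instance and any $0<\varepsilon<s(0)$. For each $\Gamma$ with $\delta:=\varepsilon-b(\Gamma)>0$, define*

$$\mathcal W(\Gamma)=\frac{k(\Gamma)}{\delta}\left(\int_0^\Gamma\sqrt{U(b(u))}\,du\right)^2,$$

$$\mathcal C(\Gamma)=\inf\left\{\int_0^\Gamma\frac{U(\varepsilon+m(a)h(a))}{h(a)}\,da\ :\ h>0,\ \int_0^\Gamma k(a)h(a)\,da\le\delta\right\}.$$

*Then*

$$T^*(\varepsilon)\asymp\inf_\Gamma\big(\mathcal W(\Gamma)+\mathcal C(\Gamma)\big).$$

*If $\sigma^2<\infty$, the same formula with $U(s)=s+\sigma^2$ gives the complexity of unclipped SGD with optimal learning rates.*

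The proof is in Appendix B. The term $\mathcal W$ is the cost of warm-up: noise injected while the initial error is still large must be forgotten by the end. The term $\mathcal C$ is the cost of cooling down, and $h(a)$ plays the role of the temperature at clock distance $a$ from the end. No dynamics remain in $\mathcal C$. Its integrand is pointwise in $h$, and there is one linear constraint.

**Example 1 (Unclipped SGD).** For $U(s)=s+\sigma^2$, Cauchy–Schwarz gives

$$\mathcal C(\Gamma)=\frac{\sigma^2+\varepsilon}{\delta}\Big(\int_0^\Gamma\sqrt{k}\Big)^2+\int_0^\Gamma m .$$

For power-law problems the clipped formula can also be evaluated. Eigenvalues $\lambda_i=i^{-\alpha}$ of equal multiplicity, with $\alpha>1$, satisfy the hypothesis below with $\chi=1-1/\alpha$.

**Corollary 1 (Scaling laws).** *Suppose that $k(a)\asymp(1+a)^{-1-\chi}$ and $b(u)\asymp(1+u)^{-\rho}$, with $\chi\in(0,1)$ and $\rho>0$. Suppose that $F(r)\asymp r^\beta$ as $r\downarrow0$, with $\beta\in[0,1]$. Then, as $\varepsilon\to0$,*

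$$T^*(\varepsilon)\asymp\varepsilon^{-g-\beta(1-\chi g)_+},\qquad g=\max\left\{\frac1\rho,\ \frac{1-\beta}{2+\chi(1-\beta)}\right\}.$$

*The formula with $\beta=1$ also holds for every noise with bounded density, and for unclipped SGD with $0<\sigma^2<\infty$.*

The case $\beta=1$ agrees with the exponents of Li et al. and of Bordelon and Mori. Clipping improves on that exponent exactly when $\beta<1$ and $\rho>\chi$.

## 4 When is one hyperparameter enough?

In this section $\sigma^2=s(0)=1$, the target $\varepsilon$ is below a small absolute constant, and $L=\log(1/\varepsilon)$.

**Definition 3 (Rules and their price).** A *rule* with parameter $\kappa$ sets the threshold in one of three ways:

- *constant:* $c=\kappa$, where $\kappa=\infty$ is allowed;
- *root-loss:* $c=\kappa\sqrt{s+\sigma^2}$;
- *quantile:* $\mu_c(s)=\kappa$.

For a set $\mathcal M$ of rules, let $T_{\mathcal M}(\varepsilon)$ be the infimum of the time to reach $\varepsilon$, with arbitrary learning rates and arbitrary switching among the rules. The *price of $N$ rules* on an instance is

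$$\inf_{|\mathcal M|=N}T_{\mathcal M}(\varepsilon)/T^*(\varepsilon).$$

The root-loss rule is the heuristic of Marshall et al. (Section 5.3). Definition 3 lets it be tuned with full knowledge of the instance and the target.

### 4.1 Isotropic data and regular noise

**Theorem 2.**

1. *Suppose $F(r)/r\le D\,F(r')/r'$ whenever $0<r'\le r$. Then, for every covariance, one root-loss rule has price $\lesssim D^2$.*
2. *For $K=I$, the supremum over noise laws of the price of one rule is $\asymp L/\log L$. A root-loss rule achieves the upper bound.*

Symmetric unimodal noise has $D=1$. The three-point noise on which Marshall et al. tested the heuristic has mass $0.8$ at zero, so $D\le1.25$. Both of their experiments therefore fall under part 1.

### 4.2 Anisotropic data

**Theorem 3.** *Let $\Pi_N(\varepsilon)$ be the supremum over instances of the price of $N$ rules. For every $N\ge1$,*

$$\frac{\varepsilon^{-1/(2N)}}{N^2\log(1/\varepsilon)}\ \lesssim\ \Pi_N(\varepsilon)\ \lesssim\ \varepsilon^{-1/(2N)}.$$

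*The upper bound is achieved by $N$ constant rules, and also by $N$ root-loss rules. The lower bound holds on an instance with $N+1$ eigenvalues and bounded symmetric noise.*

Consequently, order $L/\log L$ hyperparameters are necessary and sufficient for a polylogarithmic price. Theorems 2 and 3 are proved in Appendix C.

**Example 2 ($N=1$).** Let $\xi=0$ with probability $p=\varepsilon^{1/4}$, and $\xi=\pm(1-p)^{-1/2}$ otherwise. This belongs to the Rademacher-like family of Marshall et al. Let $K$ have eigenvalues $1$ and $\sqrt\varepsilon$. The second eigenspace carries the initial error and a share $\asymp\varepsilon L$ of the trace. Every rule needs time $\gtrsim1/\varepsilon$, an order that unclipped SGD already achieves. The optimal schedule needs time $\lesssim L/\sqrt\varepsilon$.

The mechanism can be read from (2). At temperature $\vartheta$, an eigenspace with trace share $\tau$ retains risk of order $\tau\vartheta$. A slow eigenspace must therefore be finished at temperature about $\varepsilon/\tau$, and the total risk is then also about $\varepsilon/\tau$. So this eigenspace is learned while the noise law is blurred at scale $\sqrt{\varepsilon/\tau}$. Different eigenspaces see the noise at different resolutions, and each resolution can call for its own threshold.

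## 5 Conclusion

For streaming least squares in high dimension, the order of the best possible gain from clipping is determined by three spectral functions and the small-ball probabilities of the noise. One tuned threshold captures this gain up to a constant for symmetric unimodal noise, and up to a logarithm for isotropic data. In general it can lose a polynomial factor, and each added hyperparameter reduces the worst-case exponent by a known amount.

The hard instances depend on $\varepsilon$, and a factor $N^2\log(1/\varepsilon)$ separates the bounds in Theorem 3. Our results concern the last iterate with Gaussian data and batch size one. Momentum, averaging and mini-batches are not covered.

## References

- G. Andrew, O. Thakkar, B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS, 2021.
- S. Bombari, J. Luo, I. Seroussi, M. Mondelli. High-dimensional private linear regression with optimal rates. arXiv:2505.16329, 2025.
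- B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
- N. Colomban, F. Bach, F. Schaipp. Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518, 2026.
- D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probab. Theory Related Fields, 2016.
- T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. ICML, 2021.
- P. Huber. Robust estimation of a location parameter. Ann. Math. Statist., 1964.
- O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. J. Phys. A, 1992.
- A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. ICML, 2023.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu. Optimal learning rate schedules under functional scaling laws: power decay and warmup–stable–decay. COLT, 2026. arXiv:2602.06797.
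- N. Marshall, K. L. Xiao, A. Agarwala, E. Paquette. To clip or not to clip: the dynamics of SGD with gradient clipping in high-dimensions. ICLR, 2025. arXiv:2406.11733.
- A. Nekrasova et al. Weak-$L^\alpha$ noise, strong guarantees: gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.
- R. Pan, H. Ye, T. Zhang. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. ICLR, 2022.
- S. Pesme, N. Flammarion. Online robust regression via SGD on the $\ell_1$ loss. NeurIPS, 2020.
- J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. ICML, 2022.

## Appendix A. Proof of Lemma 1

The minimum defining $U$ is attained because $F(r)/r$ is upper semicontinuous and tends to $0$ at infinity. The largest minimizer is monotone in $s$, hence measurable. Clearly $U$ is nondecreasing. The identity $U(s)/s=\min_{t\ge1}t^2/F(t\sqrt s)^2$ gives the next two claims.

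Given $|\xi|\le c$, the set of $z$ with $|\sqrt sz-\xi|\le c$ contains $[0,c/\sqrt s]$ or its reflection. Hence $\mu_c(s)\ge\frac13F(c)\min(1,c/\sqrt s)$. Together with $G_c\le c^2$, this is the upper bound in (3).

For the lower bound let $\psi=U(s)^{-1/2}$, so that $F(r)\le\psi r$ for $r\ge\sqrt s$. We claim that $\mu_t(s)\le2\psi t$ for all $t>0$. If $t\ge\sqrt s$, then

$$\mu_t(s)\le\mathbb EF(t+\sqrt s|Z|)\le2\psi t.$$

If $t<\sqrt s$, the density of $\ell$ on $[-t,t]$ is at most

$$\frac{\mathbb E\,\varphi\big((|\xi|/\sqrt s-1)_+\big)}{\sqrt s}=\frac1{\sqrt s}\int_0^\infty z\varphi(z)F\big((1+z)\sqrt s\big)\,dz\le\psi\big(\varphi(0)+\tfrac12\big)\le\psi .$$

This proves the claim. Now put $c_0=\min(c,1/(2\psi))$. Then $\mu_c\le2\psi c_0$, and

$$G_c=\int_0^c2t(1-\mu_t)\,dt\ge c_0^2-\tfrac43\psi c_0^3\ge c_0^2/3 .$$

Therefore $V_c\ge1/(12\psi^2)$. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

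The monotonicity properties of $U$ give

$$U(r)\le\max(1,r/s)\,U(s),\qquad U(r+s)\le U(r)+U(s). \tag{4}$$

The function $k$ is decreasing and log-convex. The function $m$ is nondecreasing, $m(a)/a$ is nonincreasing, and $\int_0^ak\le m(a)$.

About the noise, the proof uses only the monotonicity properties of $U$ and the bounds $U/12\le\inf_cV_c\le9U$. It therefore also covers unclipped SGD, where $V_\infty(s)=s+\sigma^2$.

### B.1 The lower bound

Take any schedule and stop it when it first reaches $s=\varepsilon$. Let $T$ be the time and $\Gamma$ the clock at that moment. Then $s\ge\varepsilon$ on $[0,\Gamma]$, and

$$\int_0^\Gamma k(a)\vartheta(\Gamma-a)\,da=\delta>0,\qquad 12\,T\ge\int_0^\Gamma\frac{U(s)}{\vartheta}\,du. \tag{5}$$

The key step is that a high temperature forces a high risk, however irregular the schedule.

**Lemma 2.** *For $0<a\le\Gamma$,* $\displaystyle\int_{\Gamma-a}^\Gamma\frac{\vartheta}{s}\,du\le\frac{6a}{m(a)}$.

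*Proof.* Let $\pi_i=\tau_i\min(1,\lambda_ia)/m(a)$, so that $\sum\pi_i=1$, and let $z_i=y_i+\pi_i\varepsilon$. Since $\sum z_i\le2s$, Cauchy–Schwarz gives $1/(2s)\le\sum_i\pi_i^2/z_i$.

By (2), $\tau_i\lambda_i\vartheta\le z_i'+2\lambda_iz_i$. Dividing by $z_i$ and integrating,

$$\tau_i\lambda_i\int_{\Gamma-a}^\Gamma\frac\vartheta{z_i}\le2\lambda_ia+\log\frac{z_i(\Gamma)}{\pi_i\varepsilon}\le2\lambda_ia+\frac{y_i(\Gamma)}{\pi_i\varepsilon}.$$

Multiply by $\pi_i^2/(\tau_i\lambda_i)$, and use $\pi_i/\tau_i\le1/m(a)$ and $\pi_i/(\tau_i\lambda_i)\le a/m(a)$. Summing over $i$ gives

$$\int_{\Gamma-a}^\Gamma\frac{\vartheta}{2s}\le\frac a{m(a)}\sum_i\Big(2\pi_i+\frac{y_i(\Gamma)}\varepsilon\Big)=\frac{3a}{m(a)}.\qquad∎$$

*Warm-up.* By (5), $\int_0^\Gamma\vartheta\le\delta/k(\Gamma)$. Since $s\ge b$, Cauchy–Schwarz gives $12T\ge\int_0^\Gamma U(b)/\vartheta\ge\mathcal W(\Gamma)$.

*Cooldown.* Let $h(a)$ be the mean of $\vartheta$ over $I_a=[\Gamma-a,\Gamma-a/2]$, and put $r=\varepsilon+m(a)h(a)$. By (4) and $s\ge\varepsilon$, we have $U(r)/U(s)\le1+m(a)h(a)/s$. Lemma 2 then gives

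$$U(r)\int_{I_a}\frac{\vartheta}{U(s)}\le\frac{ah(a)}2+6ah(a).$$

By Cauchy–Schwarz,

$$\int_{I_a}\frac{U(s)}\vartheta\ge\frac{a}{26}\cdot\frac{U(\varepsilon+m(a)h(a))}{h(a)}.$$

Integrate against $da/a$ over $(0,\Gamma]$. Each $u$ receives weight at most $\log2$, so (5) gives $\int_0^\Gamma U(\varepsilon+mh)/h\lesssim T$. Also, by Fubini,

$$\int_0^\Gamma kh\le\int_0^\Gamma\vartheta(\Gamma-w)\int_w^{2w}\frac{2k(a)}a\,da\,dw\le2\delta .$$

Thus $h/2$ is admissible in $\mathcal C(\Gamma)$, and its cost is at most twice that of $h$. Hence $\mathcal C(\Gamma)\lesssim T$.

### B.2 The upper bound

Fix $\Gamma$ with $\delta>0$, and an admissible $h$ with finite cost $C_h$. Write $\Phi(a,x)=U(\varepsilon+m(a)x)/x$. This is nondecreasing in $a$ and nonincreasing in $x$. Doubling $a$ or halving $x$ at most doubles it.

Let $\bar h(a)$ be the mean of $h$ over $[a/2,a]$. By Markov's inequality, $h\le2\bar h(a)$ on at least half of that interval. Hence

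$$a\,\Phi(a,\bar h(a))\le16\int_{a/2}^a\Phi(w,h(w))\,dw\qquad(0<a\le\Gamma).$$

Put $x_0=\delta/(\Gamma k(\Gamma))$. Admissibility gives $\bar h(\Gamma)\le2x_0$. The last display therefore yields

$$\int_0^\Gamma\Phi(a,\bar h(a))\,da\lesssim C_h,\qquad \Gamma\,\Phi(\Gamma,x_0)\lesssim C_h. \tag{6}$$

*The schedule.* The profile $h$ may cool faster than the risk can follow, so we replace it by a slower one. For $0<a\le4\Gamma$ define

$$H(a)=\frac\delta\Gamma+2\int_{a/4}^\Gamma k(w)h(w)\frac{dw}w,\qquad f(a)=\frac{H(a)}{k(a/2)}.$$

Then $H$ is nonincreasing and $\int_0^{4\Gamma}H\le12\delta$. For $a\le2\Gamma$, restricting the integral to $[a/4,a/2]$ shows that $f(a)\ge\bar h(a/2)$. For $a\ge2\Gamma$ we have $f(a)\ge x_0$.

Let $\omega$ be proportional to $\sqrt{U(b)}$ on $[0,\Gamma]$ and zero elsewhere, with $\int\omega=\Gamma x_0$. Define

$$\vartheta(u)=\begin{cases}x_0+\omega(u),&0\le u\le2\Gamma,\\ f(4\Gamma-u),&2\Gamma<u<4\Gamma,\end{cases}\qquad v(u)=\int_0^uk(u-w)\vartheta(w)\,dw .$$

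*Its risk.* For $0\le a\le2\Gamma$,

$$v(4\Gamma-a)\le\delta+\int_a^{4\Gamma}k(w-a)f(w)\,dw,$$

where $\delta=k(\Gamma)\int\omega$ bounds the contribution of $\omega$. For $w\ge2a$ we have $k(w-a)\le k(w/2)$, so this range contributes at most $12\delta$. For $w=a+z$ with $0\le z\le a$, log-convexity gives

$$k(z)\,k(a/2)\le k(z/2)\,k\big((a+z)/2\big).$$

This range therefore contributes at most $f(a)\int_0^ak(z/2)\,dz\le m(a)f(a)$. We conclude that

$$v(4\Gamma-a)\le13\delta+m(a)f(a)\quad(0<a\le2\Gamma),\qquad v(4\Gamma)\le13\delta. \tag{7}$$

Run at temperature $\vartheta/13$ with the thresholds from Lemma 1. The final risk is at most $b(4\Gamma)+\delta<\varepsilon$. The risk never exceeds $b+v$, so the time is $\lesssim\int_0^{4\Gamma}U(b+v)/\vartheta$.

*Its cost.* On $[2\Gamma,4\Gamma]$ we have $b\le\varepsilon$. By (7), (4) and (6), this range costs

$$\lesssim\int_0^{2\Gamma}\Phi(a,f(a))\,da\le2\int_0^{2\Gamma}\Phi\big(a/2,\bar h(a/2)\big)\,da\lesssim C_h .$$

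By subadditivity, the range $[0,2\Gamma]$ costs at most

$$\int_0^\Gamma\frac{U(b)}\omega+\int_0^{2\Gamma}\frac{U(\varepsilon+v)}{x_0}.$$

The first term equals $\mathcal W(\Gamma)$. For the second, (4) bounds the integrand by $\Phi(\Gamma,x_0)\big(1+v/(m(\Gamma)x_0)\big)$. Moreover

$$\int_0^{2\Gamma}v\le m(2\Gamma)\cdot3\Gamma x_0\le6\Gamma m(\Gamma)x_0.$$

So the second term is at most $8\Gamma\Phi(\Gamma,x_0)\lesssim C_h$. This proves Theorem 1. ∎

### B.3 Proof of Corollary 1

Here constants may depend on the instance. In each case of the corollary, $U(s)\asymp s+s^{1-\beta}$. The condition $\delta>0$ forces $\Gamma\gtrsim\varepsilon^{-1/\rho}$, and $\delta\ge\varepsilon/2$ once $\Gamma$ exceeds a large multiple of $\varepsilon^{-1/\rho}$. Put

$$\Psi(\Gamma)=\Gamma+\Gamma^{1-\chi\beta}\varepsilon^{-\beta}+\Gamma^{-1-\chi}/\varepsilon .$$

We have $x_0\lesssim\varepsilon\Gamma^\chi$ and $m(\Gamma)\asymp1$. So (6) bounds $\mathcal C$ below by a multiple of the first two terms of $\Psi$. The bound $\mathcal W\gtrsim k(\Gamma)/\varepsilon$ gives the third.

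Conversely, suppose $\delta\ge\varepsilon/2$. A small multiple of $h(a)=\varepsilon\Gamma^\chi(a/\Gamma)^{(1+\chi)/2}$ is admissible. Its cost is

$$\lesssim\int_0^\Gamma\big(1+h^{-\beta}+\varepsilon^{1-\beta}/h\big)\lesssim\Gamma+\Gamma^{1-\chi\beta}\varepsilon^{-\beta}.$$

If $\rho(1-\beta)>2$, then $\mathcal W\lesssim\Gamma^{-1-\chi}/\varepsilon$. If $\rho(1-\beta)<2$, then

$$\mathcal W\lesssim\Gamma^{1-\chi-\rho(1-\beta)}/\varepsilon\lesssim\Gamma^{1-\chi}\varepsilon^{-\beta}.$$

At equality this bound gains a factor $\log^2\Gamma$, which is absorbed by $\Gamma^{\chi(1-\beta)}$ since then $\beta<1$. In all cases $\mathcal W+\mathcal C\lesssim\Psi$.

Thus $T^*\asymp\inf_{\Gamma\ge\varepsilon^{-1/\rho}}\Psi(\Gamma)$. The first two terms of $\Psi$ increase and the third decreases. The second and third meet at $\Gamma=\varepsilon^{-(1-\beta)/(2+\chi(1-\beta))}$, where they dominate the first. So $\Gamma=\varepsilon^{-g}$ is optimal up to constants, which gives the formula. ∎

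## Appendix C. Proofs of Theorems 3 and 2

### C.1 The upper bound in Theorem 3

A set of rules can follow any temperature path, stopped when it first reaches $\varepsilon$. By (2) and (3), it suffices to find $N$ rules such that at every $s\ge\varepsilon$ one of them has $V_c(s)\lesssim\varepsilon^{-1/(2N)}U(s)$.

Let $Q=(3/\sqrt\varepsilon)^{1/(2N)}$, so that $Q^2\le3\varepsilon^{-1/(2N)}$, and let $J(r)=F(r)/r$. Say that $c$ *serves* $r$ if $F(r)\le2QF(c)$ and $J(r)\le QJ(c)$. If $c$ serves a radius $r\ge\sqrt s$ attaining $U(s)$, then (3) gives

$$V_c(s)\le9\max(c^2,r^2)/F(c)^2\le36Q^2U(s).$$

We construct at most $N$ thresholds that together serve every $r\ge\sqrt\varepsilon$. Start with $l_1=\sqrt\varepsilon$. Given $l_j$, let $r_j$ maximize $J$ on $[l_j,\infty)$, and let $c_j\ge r_j$ be the largest point with $J(c_j)\ge J(r_j)/Q$.

- If $F(c_j)\ge1/(2Q)$, stop. Then $c_j$ serves $[l_j,\infty)$.
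- Otherwise set $l_{j+1}=\min\{r:F(r)\ge QF(c_j)\}>c_j$. Then $c_j$ serves $[l_j,l_{j+1})$.

In the second case $J(r_{j+1})<J(r_j)/Q$ and $F(r_{j+1})\ge QF(r_j)$, so $r_{j+1}>Q^2r_j$. Chebyshev's inequality gives $F(\sqrt2)\ge1/2$, so $l_{j+1}\le\sqrt2$. Hence $1/r_{j+1}\ge J(r_{j+1})\ge J(\sqrt2)>1/3$.

If the process had not stopped by step $N$, we would have $3>r_{N+1}>Q^{2N}\sqrt\varepsilon=3$, a contradiction. This proves the claim for constant rules.

For root-loss rules take $\kappa_j=c_j$. Since $G_c/c^2$ is nonincreasing and $\mu_c$ is nondecreasing in $c$,

$$V_{tc}\le t^2V_c\qquad(t\ge1). \tag{8}$$

So for $s\le1$ we lose at most a further factor $2$. For $s>1$ use the last rule, whose threshold has $F(c)\ge1/(2Q)$. If $c\le2\sqrt s$, then (3) gives $V_c\le144Q^2s$. Otherwise $\mu_c\ge1/2$ and $G_c\le2s$, so $V_c\le8s$. Since $s\le U(s)$, the proof is complete.

### C.2 The lower bound in Theorem 3

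Let $q=\varepsilon^{-1/(4N)}$. Every price is at least $1$, so we may assume $q^2\ge C_0L$ for a large absolute constant $C_0$.

**The instance.** For $0\le j\le N$ put

$$p_j=q^{j-N},\qquad r_j=p_j^2,\qquad\lambda_j=q^{-2j}.$$

Thus $r_0=\sqrt\varepsilon\le p_0$ and $r_N=1$. Define increasing risk levels by $s_0=\varepsilon$ and $s_j=r_j^2/(120L)$ for $j\ge1$.

The noise is symmetric, and $|\xi|$ takes the following values:

- $0$, with probability $p_0$;
- $r_j$, with probability $p_j-p_{j-1}$, for $1\le j<N$;
- a number in $[1,2]$ chosen so that $\sigma^2=1$, with the remaining probability $1-1/q$.

Then $F(r)\le\sqrt r$ for $r\ge r_0$, and $F(2r_j)\ge p_j$. Also $\mathbb P(|\ell|\ge1)\ge1/4$ at every risk. Hence

$$U(s)\le\max(4r_j^2,s)/p_j^2,\qquad G_c(s)\ge\min(c^2,1)/4. \tag{9}$$

Choose trace shares summing to $1$ with

$$\varepsilon/2\le\tau_js_j\le\varepsilon\qquad(0\le j\le N).$$

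This is possible because $\sum_{j\ge1}\varepsilon/s_j=120L\sum_{j=1}^Nq^{-4j}<1/2$. The constraints have nonempty interior, so the numbers $\tau_j/\lambda_j$ can be taken proportional to integer multiplicities. Finally, let $y_N(0)=1$ and $y_j(0)=0$ for $j<N$.

**Step 1: each rule suits at most one level.** Call a rule *bad at $j$* if its threshold satisfies $V_c(s)/s\ge q^2/(720\,p_j^2)$ for all $s\le30s_j$. We show that every rule is bad at all indices except possibly one. Fix $s\le30s_j$.

(a) *Suppose $j\ge1$ and $c\le r_j/2$.* Here $s\le r_j^2/(4L)$, so $e^{-r_j^2/(8s)}\le\sqrt\varepsilon\le p_{j-1}$. The density of $\ell$ on $[-c,c]$ is at most $(p_{j-1}+e^{-r_j^2/(8s)})/\sqrt{2\pi s}$. Thus $\mu_c\le2p_{j-1}c/\sqrt s$, and (9) gives

$$V_c/s\ge1/(16p_{j-1}^2)=q^2/(16p_j^2).$$

(b) *Suppose $j<N$ and $c\ge r_{j+1}/3$.* Then $\sqrt s\le c$, so $\mu_c\le\mathbb EF(c+\sqrt s|Z|)\le\min(1,\sqrt{2c})$. By (9), $V_c\ge\min(c,1)/8\ge q^2r_j/24$. Since $s\le30r_j^2$, we get $V_c/s\ge q^2/(720p_j^2)$.

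A constant or root-loss rule has $\kappa\le c\le\sqrt2\kappa$ at these risks. Let $i$ be the largest index in $\{1,\dots,N\}$ with $\kappa\ge r_i/3$, or $0$ if there is none. Then (a) applies for $j>i$, and (b) applies for $j<i$.

For a quantile rule, let $i$ be the largest index in $\{1,\dots,N\}$ with $\kappa>2p_{i-1}$, or $0$ if there is none. If $j<i$, then

$$\mu_{r_{j+1}/3}(s)\le p_j+e^{-2r_{j+1}^2/(9s)}\le p_j+\sqrt\varepsilon<\kappa,$$

so (b) applies. If $j>i$, then $\kappa\le2p_{j-1}$. Either (a) applies, or $c>r_j/2\ge\sqrt s$, in which case $V_c=G_c/\kappa^2\ge s/(16p_{j-1}^2)$.

**Step 2: no level can be avoided.** Given $N$ rules, Step 1 provides an index $j\in\{0,\dots,N\}$ at which all of them are bad. Take any schedule using these rules, stopped at the clock $\Gamma$ at which it first reaches $\varepsilon$. Since $b(\Gamma)=e^{-2\lambda_N\Gamma}\le\varepsilon$, we have $\Gamma\ge A:=1/\lambda_j$. Let $I=[\Gamma-A,\Gamma]$.

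For $i\ge j$, the inequality $y_i'\ge-2\lambda_iy_i$ gives $y_i\le e^2y_i(\Gamma)$ on $I$. These eigenspaces together carry risk at most $e^2\varepsilon$ there.

For $i<j$ we have $y_i(0)=0$ and $\lambda_i>\lambda_j$. Solving (2) and using Fubini,

$$\begin{aligned}\int_Iy_i&\le\frac{\tau_i}2\int_0^\Gamma e^{-2\lambda_i(\Gamma-A-w)_+}\vartheta(w)\,dw\le\frac{e^2\tau_i}2\int_0^\Gamma e^{-2\lambda_j(\Gamma-w)}\vartheta(w)\,dw\\&\le\frac{e^2\tau_i}2\cdot\frac{y_j(\Gamma)}{\tau_j\lambda_j}\le e^2\tau_is_jA .\end{aligned}$$

The mean of $s$ over $I$ is therefore at most $e^2(\varepsilon+s_j)\le15s_j$. So the set $E=\{u\in I:s\le30s_j\}$ has measure at least $A/2$.

Since $m(A)\ge\tau_0\ge1/2$, Lemma 2 gives $\int_E\vartheta/s\le12A$. By Cauchy–Schwarz, $\int_Es/\vartheta\ge A/48$. The time taken is at least

$$\int_E\frac{V_c(s)}s\cdot\frac s\vartheta\,du\gtrsim\frac{q^2}{p_j^2\lambda_j}=q^2\varepsilon^{-1/2}. \tag{10}$$

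**Step 3: a fast schedule.** Put

$$f(a)=\min_js_je^{\lambda_ja},\qquad\Gamma=L/\lambda_N,\qquad\vartheta(\Gamma-a)=\frac{f(a)}{4N}.$$

At clock $\Gamma-a$, the gradient-flow risk is $\varepsilon^2e^{2\lambda_Na}\le\varepsilon e^{\lambda_Na}\le f(a)$. The injected risk in eigenspace $i$ is at most

$$\frac{\tau_i\lambda_i}{4N}\int_0^\infty e^{-2\lambda_iz}f(a+z)\,dz .$$

This is at most $f(a)/(4N)$. To see this, let $j$ attain the minimum in $f(a)$.

- For $i<j$, use $f(a+z)\le f(a)e^{\lambda_iz}$.
- For $i\ge j$, use $f(a+z)\le s_ie^{\lambda_i(a+z)}$ and $\tau_is_ie^{\lambda_ia}\le\varepsilon e^{\lambda_ja}\le f(a)$.

Summing over $i$, the injected risk is at most $f(a)/2$. Hence $s\le2f(a)$ throughout, and the final risk is at most $\varepsilon^2+\varepsilon/2<\varepsilon$. Lemma 1 and (4) give

$$T^*\lesssim N\int_0^\Gamma\frac{U(f(a))}{f(a)}\,da .$$

Consider the set of $a\le\Gamma$ at which $j$ attains the minimum. There, (9) gives $U(f)/f\le(480Le^{-\lambda_ja}+1)/p_j^2$. This set lies in $[0,2L/\lambda_j]$, because $s_j\ge\varepsilon$ and $f\le s_Ne^L\le1/\varepsilon$. It therefore contributes $\lesssim L/(p_j^2\lambda_j)=L\varepsilon^{-1/2}$. Summing over $j$,

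$$T^*\lesssim N^2L\,\varepsilon^{-1/2}.$$

Together with (10) and $q^2=\varepsilon^{-1/(2N)}$, this proves Theorem 3. ∎

For $N=1$, the same temperature without clipping costs $\lesssim\int_0^\Gamma(1+f)/f\lesssim1/\varepsilon$. This completes Example 2.

### C.3 Proof of Theorem 2

*Part 1.* Take $\kappa=\sqrt{\varepsilon/2}$, so that $c\le\sqrt s$ for all $s\ge\varepsilon$. Given $|\xi|\le\sqrt s$, the density of $\ell$ on $[-c,c]$ is at least $\varphi(2)/\sqrt s$. Thus $\mu_c\gtrsim cF(\sqrt s)/\sqrt s$, and

$$V_c(s)\lesssim s/F(\sqrt s)^2\le D^2U(s).$$

We conclude as in C.1.

*Part 2.* For $K=I$, (2) gives $-\dot s=\vartheta(2s-\vartheta)/V_c\le s^2/V_c$, with equality at $\vartheta=s$. So the least time for a rule is $\int_\varepsilon^1V_c(s)s^{-2}ds$, and $T^*\asymp\int_\varepsilon^1U(s)s^{-2}ds$.

For the upper bound, let $\kappa\ge\sqrt{L\varepsilon}$ attain $U(L\varepsilon)$. By (3) and (8), the root-loss rule with this parameter takes time at most

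$$18(\kappa^2/\varepsilon+L)/F(\kappa)^2\le36\,U(L\varepsilon)/\varepsilon.$$

Since $U(s)/s$ is nonincreasing,

$$T^*\gtrsim\int_\varepsilon^{L\varepsilon}\frac{U(s)}{s^2}\,ds\ge\frac{U(L\varepsilon)}{L\varepsilon}\log L .$$

The price is therefore $\lesssim L/\log L$.

For the lower bound, let $\xi=0$ with probability $p=\sqrt{L\varepsilon}$, and $\xi=\pm(1-p)^{-1/2}$ otherwise. Then $U(s)\le\min(s/p^2,2)$ for $s\le1$, so $T^*\lesssim p^{-2}\log L$.

Let $s\le1/(4L)$. Since $p\ge\sqrt\varepsilon$, calculation (a) in C.2 gives $V_c\ge s/(16p^2)$ for $c\le1/2$. For $c\ge1/3$ we have $V_c\ge G_c\ge1/36$. As in Step 1, every rule satisfies one of these two bounds on the whole range:

- A constant or root-loss rule satisfies the first if $\kappa<1/3$, and the second otherwise.
- A quantile rule satisfies the first if $\kappa\le2p$, and the second otherwise.

Integrating over $[\varepsilon,1/(4L)]$, every rule takes time $\gtrsim\min(L/p^2,1/\varepsilon)=L/p^2$. ∎

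## Appendix D. Proof of Proposition 1

We follow the martingale and Gronwall argument of Marshall et al. Let $P_i$ project onto the $i$-th eigenspace, and put $c'=c\sqrt d/\|x\|$. One step changes $Y_i=\lambda_i\|P_i(\theta_n-\theta^*)\|^2$ by

$$-\frac{2\eta\lambda_i}{d}\operatorname{clip}_{c'}(\ell)\,\langle P_i(\theta_n-\theta^*),x\rangle+\frac{\eta^2\lambda_i}{d^2}\operatorname{clip}_{c'}(\ell)^2\,\|P_ix\|^2 .$$

On $[0,T]$ the solution of (1) has $s\in[s(0)e^{-2BT},\,s(0)+B^4T]$. Stop the algorithm if its risk leaves a slightly larger compact interval in $(0,\infty)$.

We have $|\operatorname{clip}_{c'}(\ell)-\operatorname{clip}_c(\ell)|\le|c'-c|$. Both $c'-c$ and $\|P_ix\|^2/d-\tau_i$ are $O(d^{-1/2})$ in every fixed $L^p$. Gaussian integration by parts gives

$$\mathbb E\big[\operatorname{clip}_c(\ell)\langle P_i(\theta_n-\theta^*),x\rangle\big]=\mu_c(S(\theta_n))\,Y_i.$$

So the conditional mean of the increment is $1/d$ times the right side of (1), up to $O(d^{-3/2})$. Its conditional variance is $O(d^{-2})$. By Doob's inequality, the accumulated error is $O(d^{-1/2})$ in probability.

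The functions $\mu_c$ and $G_c$ are Gaussian averages of bounded functions. They are therefore Lipschitz in $s$ on the compact interval, uniformly in $c\le B$. Gronwall's inequality, applied to each realized schedule, bounds the difference from the solution of (1) and removes the stopping. ∎

The same argument applies when finite-threshold rules from Definition 3 are evaluated at the algorithm's own risk, since they are smooth in $s>0$.

The upper bounds transfer as well. Our schedules end strictly below $\varepsilon$. Capping the temperature at a high level lowers the risk, adds arbitrarily little to our time bounds, and makes the schedule bounded. It can then be approximated by step functions, again by Gronwall's inequality.
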